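\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\MS}{\mathcal{S}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MO}{\mathcal{O}}
\newcommand{\MT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert_1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof of Quasipolynomial-Time Planning\\ in Observable POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golowich, Moitra and Rohatgi showed that a near-optimal policy for a
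$\gamma$-observable Partially Observable Markov Decision Process (POMDP) can be
computed in quasipolynomial time, whatever its transitions. The hard step is to
show that the Bayes filter forgets its prior exponentially fast, which they do by
a long case analysis of a R\'enyi divergence.

We give a short, self-contained proof of their theorem. Instead of comparing two
beliefs, we run the unnormalized filter on a single signed vector. By
Cauchy--Schwarz, the geometric mean of its positive and negative masses, summed
over observations, shrinks by a factor $\sqrt{1-\gamma^2}$ at each step. Stability
then follows by rounding one likelihood ratio to a grid. The proof also improves
the factor $\gamma^{-4}$ in the exponent of their running time to $\gamma^{-2}$,
and gives the optimal rate of forgetting up to a constant factor.
\end{abstract}

\section{Introduction}

An agent in a \emph{partially observable Markov decision process (POMDP)} sees
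only noisy signals of the state it is trying to control. Its best action may
therefore depend on everything it has seen so far, and finding an optimal policy
is \textsf{PSPACE}-hard even when the model is known \cite{PT87}. Golowich, Moitra
and Rohatgi \cite{GMR22a} proved that approximate planning becomes much easier if
each signal carries some information about the state. The purpose of this paper is
to give a simple proof of their theorem.

\paragraph{Observability.}
Let $\bO_h$ be the matrix whose row $x$ is the distribution of the observation
emitted by state $x$ at step $h$. The following condition is due to Even-Dar,
Kakade and Mansour.

\begin{assumption}[\cite{EKM07,GMR22a}]\label{ass:obs}
The POMDP is \emph{$\gamma$-observable}: for every observation matrix $\bO_h$ and
all distributions $b,b'$ on states,
\[
  \norm{\bO_h^\top b-\bO_h^\top b'}\ \ge\ \gamma\,\norm{b-b'}.
\]
\end{assumption}

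\paragraph{Main results.}
We prove the main theorem of \cite{GMR22a} (Theorem 1.2 there), with $\gamma^2$ in
place of $\gamma^4$.

\begin{theorem}\label{thm:main}
There are a universal constant $C$ and an algorithm with the following guarantee.
Given $\gamma>0$, $\ep\in(0,1]$, and a $\gamma$-observable POMDP with $S$ states,
$A$ actions, $O$ observations and horizon $H$, the algorithm returns an
$\ep$-suboptimal policy in time
$H(OA)^{C\log(SH/\ep)/\gamma^2}$.\footnote{The normalization $\ep\le1$ serves only
to replace $\log(SH^2/\ep)$ by a multiple of $\log(SH/\ep)$. It is implicit in
\cite{GMR22a}, whose proof makes the same replacement. With the former expression
our proof covers every $\ep<H$, and for $\ep\ge H$ any policy will do.}
\end{theorem}

The algorithm is that of \cite{GMR22a}: dynamic programming over short windows of
recent actions and observations. What is new is the proof that such a window
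nearly determines the posterior distribution of the state.

\begin{theorem}[Filter stability; informal version of Theorem~\ref{thm:stability}]
\label{thm:informal}
Run any policy for $t$ steps in a $\gamma$-observable POMDP, starting from a state
drawn from an arbitrary distribution $b$. Compute the posterior of the final state
twice, from the prior $b$ and from the uniform prior. The expected $\ell_1$
distance between the two results is at most $3Se^{-\gamma^2t/4}$.
\end{theorem}

Thus $4\gamma^{-2}\log(3S/\ep)$ steps bring the error down to $\ep$. Two separate
arguments in \cite[Theorems 4.1 and 4.7]{GMR22a} give bounds of order
$\gamma^{-2}\log(S/\ep)\log(\log(S)/\ep)$ and $\gamma^{-4}\log(S/\ep)$, and ours
implies both.

\paragraph{Lower bounds.}
For every $\gamma<1/10$ there is a two-state $\gamma$-observable POMDP in which the
expected error after $t$ steps is at least a constant times $e^{-16\gamma^2t}$
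\cite[Proposition 6.5]{GMR22a}. So the exponent in Theorem~\ref{thm:informal} is
optimal up to a constant factor. For planning, the lower bound under the
Exponential Time Hypothesis \cite[Theorem 6.4]{GMR22a} has $1/\gamma$ in the
exponent where Theorem~\ref{thm:main} has $1/\gamma^2$. We do not close this gap.

\subsection{Related work}

\paragraph{Planning under observability.}
The original proof of the planning theorem tracks the potential
$\sqrt{\exp(D_2(b\|b')/4)-1}$, where $D_2$ is the $2$-R\'enyi divergence. Showing
that it contracts takes five cases, two inequalities of reverse Pinsker type, and
a quantitative form of Jensen's inequality \cite[Lemma 4.9 and Appendix
A]{GMR22a}. Song, Rohatgi, Singh and Bagnell \cite{SRSB25} adapt the approach of
\cite{GMR22a} to obtain faster contraction when observations nearly identify the
state.

Dobson, Jog and Shiu \cite{DJS26} recently found a route that avoids filter
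stability. They show that observability yields a decoder which guesses each state
correctly with probability $\Omega(\gamma^2)$. They then augment the observations
with its guesses, split the new channel into a revealing part and a residual part,
kill the process after a long run without revelations, discretize the posterior of
the last revelation time, and derandomize the resulting policy. Their theorem
covers a larger class of POMDPs. For observable POMDPs their running time has base
of order $AOSH/\ep$ and exponent of order $\log(H/\ep)/\gamma^2$, so it already has
the factor $\gamma^{-2}$ and is in general incomparable with
Theorem~\ref{thm:main}. Our proof needs none of these constructions.

\paragraph{Filter stability.}
Van Handel \cite{vH09} derives asymptotic stability from a qualitative form of
observability, and Kim and Mehta \cite{KM23} approach stability through a
Poincar\'e inequality for the filter. Under Assumption~\ref{ass:obs}, the methods
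of \cite{EKM07} give a polynomial rate. The principle that a stable filter makes
finite-window policies nearly optimal appears in work of Kara and Y\"uksel
\cite{KY22} as well as in \cite{GMR22a}.

\paragraph{Sources of the techniques.}
Each of our tools is classical. Treating the filter as a product of nonnegative
matrices is standard; see, e.g., \cite{AZ97}. So is the comparison between the
Bhattacharyya coefficient and total variation \cite{Kai67}, which we reprove in one
line. Our potential is the homogeneous form of the function $2\sqrt{p(1-p)}$ that
Kearns and Mansour \cite{KM99} use to analyze boosting by decision trees, and
Lemma~\ref{lem:contract} parallels their argument, with observability in the role
of weak learning. Comparing $b$ and $b'$ through the vectors $b-\lambda b'$ is
familiar from the theory of $f$-divergences \cite{LV06}. Lemma~\ref{lem:value} is
the usual simulation argument \cite{KS02,KL02}. Our contribution is the
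observation that this potential contracts under the unnormalized filter, together
with the deduction of stability from that fact.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} explains the
idea. We prove filter stability in Section~\ref{sec:stability} and
Theorem~\ref{thm:main} in Section~\ref{sec:planning}. The proofs use no results
from the papers cited above.

\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors are entrywise, $\one$ is the all-ones vector, and
logarithms are natural. For a real vector $d$ we write $d^+=\max(d,0)$ and
$d^-=\max(-d,0)$, so that $d=d^+-d^-$. Running times count arithmetic operations.

\subsection{POMDPs}

We use the model of \cite{GMR22a}. The sets $\MS,\MA,\MO$ of states, actions and
observations have sizes $S,A,O$. The first state $x_1$ is drawn from a distribution
$b_1$. At each step $h=1,\dots,H-1$ the agent picks an action $a_h$, the state
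moves to $x_{h+1}\sim\bT_h(\cdot\mid x_h,a_h)$, and the agent observes
$o_{h+1}\sim\bO_{h+1}(\cdot\mid x_{h+1})$ and collects the reward
$R_{h+1}(o_{h+1})\in[0,1]$. We write $\bT_h(a)$ for the matrix whose column $x$ is
$\bT_h(\cdot\mid x,a)$. The matrices $\bT_h(a)$ and $\bO_h^\top$ are
column-stochastic, so they do not increase $\ell_1$ norms.

A \emph{policy} $\pi$ assigns an action $a_h$ to every \emph{history}
$(a_1,o_2,\dots,a_{h-1},o_h)$. Its value is
$V^\pi=\E^\pi\sum_{h=2}^H R_h(o_h)$, and it is \emph{$\ep$-suboptimal} if
$V^\pi\ge\max_{\pi'}V^{\pi'}-\ep$. Randomized policies are mixtures of
deterministic ones, so our bounds extend to them by averaging.

We assume $S,H\ge2$, since otherwise all policies have the same value.
Assumption~\ref{ass:obs} then forces $\gamma\le1$. It also forces $S\le O$: if
$\bO_h^\top d=0$, then $\one^\top d=0$, so $d$ is a multiple of a difference of two
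distributions, and hence $d=0$.

\subsection{Belief states and the unnormalized filter}

For an action $a$, an observation $y$, and a segment of history
$\tau=(a_h,o_{h+1},\dots,a_{h+t-1},o_{h+t})$, define the nonnegative $S\times S$
matrices
\[
  M_h(a,y)=\diag\big(\bO_{h+1}(y\mid\cdot)\big)\,\bT_h(a),
  \qquad
  M_\tau=M_{h+t-1}(a_{h+t-1},o_{h+t})\cdots M_h(a_h,o_{h+1}).
\]
The empty segment gives the identity matrix.

Fix a policy and a history at step $h$. Each string of $t$ further observations
determines the actions that the policy takes along the way. We call the resulting
$O^t$ segments the \emph{continuations} of the history, and denote the set of them
by $\MT_t$. Suppose that $x_h$ has distribution $b$. Summing over paths of states
shows that $(M_\tau b)(x)$ is the probability that the continuation is
$\tau\in\MT_t$ and $x_{h+t}=x$. Hence $\tau$ has probability $\norm{M_\tau b}$, and
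we write $\tau\sim b$ for this law. The posterior of $x_{h+t}$ given $\tau$ is
\[
  U(b;\tau)=M_\tau b\,/\,\norm{M_\tau b}.
\]
If $M_\tau b=0$, we let $U(b;\tau)$ be the uniform distribution $u$ on $\MS$.

The \emph{belief state} $b_h$ is the conditional distribution of $x_h$ given the
history at step $h$. Conditionally on that history, the next $t$ steps form a
continuation $\tau\sim b_h$, and $b_{h+t}=U(b_h;\tau)$.

\section{Technical overview}\label{sec:overview}

\paragraph{One sign prevails.}
It is hard to show directly that two nearby beliefs get closer by a constant
factor, because they predict nearly the same observations. We therefore apply
observability only to distributions with \emph{disjoint supports}. Any vector with
entries of both signs supplies such a pair, namely its positive and negative parts,
each normalized to mass one. However small or unbalanced the two parts are, the
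next observation distinguishes them with advantage $\gamma$. Transitions can make
the parts overlap, but then they cancel, which only helps. As a result, for each
fixed $d$, the vectors $M_\tau d$ soon have almost all their mass on one sign.

\paragraph{Guessing the normalization.}
The difference of two posteriors $U(b;\tau)-U(b';\tau)$ is proportional to
$M_\tau(b-r_\tau b')$, where $r_\tau$ is the likelihood ratio of $\tau$ under the
two priors. This vector sums to zero, and a vector that sums to zero and has little
mass of one sign must be small. The only obstacle is that $b-r_\tau b'$ depends on
$\tau$. But it does so through one bounded real number, so we can round $r_\tau$ to
a grid and sum over the grid.

\section{Exponential stability of the filter}\label{sec:stability}

We allow any prior $b'$ that dominates the true one, as in
\cite[Theorem 6.2]{GMR22b}. Theorem~\ref{thm:informal} is the case $b'=u$ and
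$K=S$.

\begin{theorem}\label{thm:stability}
In a $\gamma$-observable POMDP, fix a policy, a history at step $h$, and an integer
$0\le t\le H-h$. Let $b,b'$ be distributions on $\MS$ with $b\le Kb'$. Then, over
continuations $\tau\in\MT_t$,
\[
  \E_{\tau\sim b}\,\norm{U(b;\tau)-U(b';\tau)}\ \le\ 3Ke^{-\gamma^2t/4}.
\]
\end{theorem}

For $d\in\R^\MS$, define
\[
  \Phi(d)=2\sqrt{\norm{d^+}\,\norm{d^-}}.
\]
The geometric mean of two numbers lies between their minimum and their average,
and $\norm d=2\min(\norm{d^+},\norm{d^-})+|\one^\top d|$. Therefore
\begin{equation}\label{eq:sandwich}
  \Phi(d)\ \le\ \norm d\ \le\ \Phi(d)+|\one^\top d|.
\end{equation}
Observability enters the proof through the following lemma.

\begin{lemma}\label{lem:contract}
In a $\gamma$-observable POMDP, for every step $h<H$, action $a$ and vector
$d\in\R^\MS$,
\[
  \sum_{y\in\MO}\Phi\big(M_h(a,y)\,d\big)\ \le\ \sqrt{1-\gamma^2}\;\Phi(d).
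\]
\end{lemma}

\begin{proof}
Let $w=\bT_h(a)d$. Since $w^\pm\le\bT_h(a)d^\pm$, we have $\Phi(w)\le\Phi(d)$. We
may assume that $w^+$ and $w^-$ are both nonzero, as otherwise every term of the
sum vanishes. The distributions $\mu=w^+/\norm{w^+}$ and $\nu=w^-/\norm{w^-}$ have
disjoint supports, so $P=\bO_{h+1}^\top\mu$ and $Q=\bO_{h+1}^\top\nu$ satisfy
$\norm{P-Q}\ge2\gamma$.

The vector $M_h(a,y)d$ has entries $\bO_{h+1}(y\mid x)\,w(x)$, so its positive and
negative parts have masses $P(y)\norm{w^+}$ and $Q(y)\norm{w^-}$. The sum in the
lemma therefore equals $B\,\Phi(w)$, where $B=\sum_y\sqrt{P(y)Q(y)}$. By
Cauchy--Schwarz,
\[
  4\gamma^2\le\norm{P-Q}^2
  \le\sum_y\Big(\sqrt{P(y)}-\sqrt{Q(y)}\Big)^2\cdot
     \sum_y\Big(\sqrt{P(y)}+\sqrt{Q(y)}\Big)^2
  =(2-2B)(2+2B).
\]
Hence $B\le\sqrt{1-\gamma^2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stability}}]
The set $\MT_{n+1}$ arises from $\MT_n$ by appending to each segment the action
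that the policy takes next, followed by each $y\in\MO$. So
Lemma~\ref{lem:contract}, induction on $n$ and \eqref{eq:sandwich} give, for every
$d\in\R^\MS$,
\begin{equation}\label{eq:iterate}
  \sum_{\tau\in\MT_t}\Phi(M_\tau d)\ \le\ (1-\gamma^2)^{t/2}\,\Phi(d)
  \ \le\ e^{-\gamma^2t/2}\,\norm d.
\end{equation}

Cut $[0,K]$ into $N=\lceil e^{\gamma^2t/4}\rceil$ equal intervals, with midpoints
$\lambda_1,\dots,\lambda_N$, and put $d_j=b-\lambda_jb'$. Both $b$ and
$\lambda_jb'$ lie between $0$ and $Kb'$, so $\norm{d_j}\le K$.

Let $p_\tau=\norm{M_\tau b}$ and $q_\tau=\norm{M_\tau b'}$. These are probability
distributions on $\MT_t$, and $p_\tau\le Kq_\tau$. Consider any $\tau$ with
$p_\tau>0$. The ratio $r_\tau=p_\tau/q_\tau$ lies in $[0,K]$, so some $i$ has
$|r_\tau-\lambda_i|\le K/(2N)$. Note that
$\one^\top M_\tau d_i=(r_\tau-\lambda_i)q_\tau$. By the triangle inequality and
then \eqref{eq:sandwich},
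\begin{align*}
  p_\tau\,\norm{U(b;\tau)-U(b';\tau)}
  &=\norm{M_\tau b-r_\tau M_\tau b'}\\
  &\le\norm{M_\tau d_i}+|r_\tau-\lambda_i|\,q_\tau\\
  &\le\Phi(M_\tau d_i)+2\,|r_\tau-\lambda_i|\,q_\tau
  \ \le\ \sum_{j=1}^N\Phi(M_\tau d_j)+\frac KN\,q_\tau .
\end{align*}
Sum over these $\tau$ and apply \eqref{eq:iterate} to each $d_j$. Since
$e^{\gamma^2t/4}\le N\le2e^{\gamma^2t/4}$, we obtain
\[
  \E_{\tau\sim b}\,\norm{U(b;\tau)-U(b';\tau)}
  \ \le\ NKe^{-\gamma^2t/2}+\frac KN\ \le\ 3Ke^{-\gamma^2t/4}.\qedhere
\]
\end{proof}

\section{Planning with a short window}\label{sec:planning}

We now recall the algorithm of \cite{GMR22a} and analyze it. Fix an integer
$L\ge1$. The \emph{window} $z_h$ consists of the last $\min(L,h-1)$
action--observation pairs of the history at step $h$. Thus
$z_{h+1}=z_h\oplus(a_h,o_{h+1})$, where $\oplus$ appends a pair and drops the
oldest one if there are more than $L$. From a window $z$ at step $h$ we estimate
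the belief state by
\[
  \hat b_h(z)=
  \begin{cases}
    U(b_1;z)&\text{if }h\le L+1,\\
    U(u;z)&\text{if }h>L+1.
  \end{cases}
\]
The algorithm sets $\hat V_H=0$. Then, for $h=H-1,\dots,1$ and all windows $z$ and
actions $a$, it computes
\begin{align*}
  \hat Q_h(z,a)&=\E_{y\sim\bO_{h+1}^\top\bT_h(a)\hat b_h(z)}
     \Big[R_{h+1}(y)+\hat V_{h+1}\big(z\oplus(a,y)\big)\Big],\\
  \hat V_h(z)&=\max_{a\in\MA}\hat Q_h(z,a).
\end{align*}
It returns the policy $\hat\pi$ that plays a maximizer of $\hat Q_h(z_h,\cdot)$ at
step $h$. By backward induction, $0\le\hat V_h\le H-h$.

\begin{lemma}\label{lem:value}
If $\E^\pi\norm{b_h-\hat b_h(z_h)}\le\delta$ for all policies $\pi$ and steps $h$,
then $\hat\pi$ is $2H^2\delta$-suboptimal.
\end{lemma}

\begin{proof}
Fix $\pi$ and let $G_h=R_{h+1}(o_{h+1})+\hat V_{h+1}(z_{h+1})$, which lies in
$[0,H]$. Given the history at step $h$, the observation $o_{h+1}$ has law
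$\bO_{h+1}^\top\bT_h(a_h)b_h$. Replacing $b_h$ by $\hat b_h(z_h)$ in this law turns
the conditional mean of $G_h$ into $\hat Q_h(z_h,a_h)$, and changes it by at most
$H\norm{b_h-\hat b_h(z_h)}$. Moreover, the sum
$\sum_{h=1}^{H-1}(G_h-\hat V_h(z_h))$ telescopes to the total reward minus
$\hat V_1(\emptyset)$. Taking expectations,
\[
  \bigg|\,V^\pi-\hat V_1(\emptyset)
   -\sum_{h=1}^{H-1}\E^\pi\big[\hat Q_h(z_h,a_h)-\hat V_h(z_h)\big]\bigg|
  \ \le\ H^2\delta .
\]
Every term of the sum is at most zero, and equals zero when $\pi=\hat\pi$. Hence
$V^\pi\le\hat V_1(\emptyset)+H^2\delta\le V^{\hat\pi}+2H^2\delta$ for every $\pi$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Run the algorithm with $L=\lceil4\gamma^{-2}\log(6SH^2/\ep)\rceil$, and let $\pi$
be any policy. For $h\le L+1$ the window is the whole history, so
$\hat b_h(z_h)=b_h$. For $h>L+1$, condition on the history at step $h-L$. Then
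$z_h\sim b_{h-L}$ is a continuation of length $L$, with $b_h=U(b_{h-L};z_h)$ and
$\hat b_h(z_h)=U(u;z_h)$. Since $b_{h-L}\le Su$, Theorem~\ref{thm:stability}
applies with $K=S$. Averaging over the history gives
\[
  \E^\pi\norm{b_h-\hat b_h(z_h)}\ \le\ 3Se^{-\gamma^2L/4}\ \le\ \frac{\ep}{2H^2}.
\]
By Lemma~\ref{lem:value}, $\hat\pi$ is $\ep$-suboptimal.

There are at most $(OA)^L$ windows at each step, and each takes $\poly(S,A,O,L)$
operations to process. Since $2\le S\le O$, the total time is at most
$H(OA)^{C'L}$ for a universal constant $C'$. Finally, $S,H\ge2$ and
$\ep,\gamma\le1$ give $6SH^2/\ep\le(SH/\ep)^3$ and
$L\le13\gamma^{-2}\log(SH/\ep)$. The theorem follows with $C=13C'$.
\end{proof}

\end{document}
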